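# The Worst-Case Price of Information Asymmetry in Heavy-Tailed Multiplayer Bandits

Claude

*Autonomous unpublished manuscript*

Abstract— **In a cooperative multiplayer bandit, several players choose a joint arm without communicating. Earlier work adapts particular single-agent algorithms to three settings: (A) hidden actions and common rewards, (B) visible actions and independent rewards, and (C) hidden actions and independent rewards. We determine how much each setting can cost, over all finite-armed reward models with a bounded moment of order $p\in(1,2]$. Suppose that the minimax regret of a single agent grows with exponent $\alpha$ in the horizon $T$. In A and B, the team's exponent is always $\alpha$. In C, its largest possible value is exactly $\frac{2-(2-p)\alpha}{p(3-2\alpha)}$ with shared randomness and $\frac{2-\alpha}{1+2p(1-\alpha)}$ without it. In particular, bounded regret can become $T^{2/(3p)}$ and $T^{2/(2p+1)}$, respectively. This loss requires prior knowledge about particular actions. Any policy that ignores the labels of the arms can be carried over to C, on every instance and with no moment assumption, at a cost polylogarithmic in $T$.**

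## I. Introduction

In a multi-armed bandit (MAB), an agent repeatedly selects an arm and learns from the reward it returns. The attainable regret depends on the *reward model*, that is, on what is known beforehand about the tails of the rewards and the relations between the arms.

In the multiplayer version, each player controls one coordinate of a joint arm. The players may fix a strategy in advance but cannot exchange messages afterwards. A player can then inform the others only by changing something that they observe. When actions are hidden, this has to be their rewards.

Heavy tails weaken such signals. If only a moment of order $p$ is bounded, a loss of size $\lambda$ can be carried by an event that occurs once in about $\lambda^{-p/(p-1)}$ rounds. Until then, miscoordinated players may see nothing unusual.

Feng, Parada, Jiang, Yi and Chang [1] studied heavy-tailed teams in three settings:

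- Problem A: hidden actions, common rewards;
- Problem B: visible actions, independent rewards;
- Problem C: hidden actions, independent rewards.

They adapted one classical algorithm to each. We address the general question behind their work: given anything that a single agent can achieve, how much of it can a team achieve?

### A. Related Works

*a) Heavy-Tailed and Structured Bandits:* Robust UCB and the minimax rate $T^{1/p}$ are due to [3]. Later work includes deterministic exploration schedules (DSEE) [4], asymptotically optimal policies [5], and policies for unknown moments [6]. When the arms depend on a common parameter, regret can be much smaller, and even bounded [7].

*b) Information Asymmetric Bandits:* The three problems originate in [8], and [9] signals through visible deviations in Problem B. For Problem C, [1] obtains regret $O(w(T)\log T)$ for any $w\to\infty$, with instance-dependent constants. This approach needs a unique optimal arm. The later version [2] names unknown tails and structured models as future directions. For arm identification, [10] asks whether Problem C allows anything better than uniform exploration. We know of no earlier separation of the minimax exponents of the three problems with finitely many stochastic arms.

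*c) Reductions, Signalling and Agreement:* The closest general reduction is QuACK [11], which transfers single-agent algorithms to agents that exchange messages. Like it, we feed a simulated policy from queues, following [12]. Implicit communication is standard in collision models [13], where [14] first searches for an arm that can carry signals. Agreement through a shared random threshold appears in [15], in replicable learning [16], and in Problem C itself [17]. Our confident and unconfident players resemble graded agreement [18]. Our lower bound follows a chain of nearby instances, an idea also used in [16], [19].

### B. Our contribution

Theorem 2 gives the exact worst-case regret exponent of each problem. It rests on a reduction valid for every policy (Theorem 9) and a matching lower bound with two players and two actions each (Theorem 10). Theorem 8 shows that there is no polynomial loss in $T$ for policies that ignore arm labels.

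The main new idea is to use the single-agent policy as a decoder. If its behavior depends on which arms generated its data, then some player can signal through it. Otherwise the players can run it on whatever rewards they happen to receive, and only have to agree on the result.

Section II defines the setting and Section III states the results. All proofs are in the appendix.

## II. Preliminary

### A. Heavy-Tailed Bandits and Reward Models

Fix $p=1+\varepsilon\in(1,2]$ and $q=p/(p-1)$. An *instance* $\nu$ assigns a reward distribution $\nu_a$ to each arm $a$ in a set $\mathcal A$ of size $N$. Write $\mu_a$ for its mean and $\Delta_a=\max_b\mu_b-\mu_a$ for its gap. The horizon $T\ge2$ is known. Policies may be randomized and are defined on all reward sequences. If $n_a(T)$ counts the pulls of $a$, the regret of a policy $\pi$ is

$$R_T(\pi,\nu)=\sum_a\Delta_a\,\mathbb E[n_a(T)].$$

Let $\mathcal H$ be the set of instances with $|\mu_a|\le1$ and $\mathbb E_{\nu_a}|X-\mu_a|^p\le1$ for all $a$.

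**Definition 1:** A *model* is a nonempty set $\mathcal E\subseteq\mathcal H$ known to the learner. Its minimax regret and its *exponent* are

$$R_T^*=\inf_\pi\sup_{\nu\in\mathcal E}R_T(\pi,\nu),\qquad \alpha=\limsup_{T\to\infty}\frac{\log(1+R_T^*)}{\log T}.$$

Throughout, $\delta=(NT)^{-2}$, $L=\lceil8\log(2N/\delta)\rceil$, and $\|\cdot\|$ is the maximum norm. The notation $\tilde O$ hides a fixed polynomial in $N$ and $\log T$.

For independent centered variables, $\mathbb E|\sum_jY_j|^p\le2\sum_j\mathbb E|Y_j|^p$ [20]. Hence, for $\nu\in\mathcal H$, the average $\bar X_m$ of $m$ rewards from $a$ satisfies

$$\mathbb P(|\bar X_m-\mu_a|\ge x)\le2m^{1-p}x^{-p}.\tag{1}$$

At $x=\eta_m:=8m^{-1/q}$ this is at most $1/4$. By Hoeffding's inequality, the median of $L$ independent such averages is within $\eta_m$ of $\mu_a$ with probability at least $1-\delta$.

### B. The Multi-agent Setting

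There are $M\ge2$ players. Player $i$ has a finite action set $\mathcal A_i$ with at least two elements. The arms are the joint actions $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_M$, ordered lexicographically. Thus $N\ge4$ and $M\le\log_2N$. Suppose that the joint arm $a$ is played.

**Problem A.** All players see the same draw from $\nu_a$. They do not see each other's actions.

**Problem B.** Each player sees $a$ and its own independent draw from $\nu_a$.

**Problem C.** Each player sees only its own independent draw from $\nu_a$.

Players always have private coins. A *shared seed* is an additional supply of common random numbers, independent of the rewards.

Team exponents are defined as in Definition 1. A single agent can imitate a team by pulling each chosen arm $M$ times. Since $R_T^*\le R_{MT}^*$, every team exponent is at least $\alpha$.

## III. Main Results

Define

$$\beta_{\rm sh}(\alpha)=\frac{2-(2-p)\alpha}{p(3-2\alpha)},\qquad \beta_{\rm pr}(\alpha)=\frac{2-\alpha}{1+2p(1-\alpha)}.$$

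**Theorem 2:** Every model has exponent $\alpha\in[0,1/p]$, and the following hold.

1. Its exponent in Problems A and B is $\alpha$, with or without a shared seed.
2. Its exponent in Problem C is at most $\beta_{\rm sh}(\alpha)$ with a shared seed, and at most $\beta_{\rm pr}(\alpha)$ without one.
3. For every $\alpha\in[0,1/p]$, some model of exponent $\alpha$, with two players and two actions each, attains both bounds.

For $\alpha<1/p$ we have $\alpha<\beta_{\rm sh}<\beta_{\rm pr}<1/p$. The table shows the worst-case exponents when a single agent has bounded regret.

| Moment order | A and B | C, shared seed | C, no seed |
|---|---|---|---|
| $p=2$ | $0$ | $1/3$ | $2/5$ |
| $p=3/2$ | $0$ | $4/9$ | $1/2$ |
| $p\to1$ | $0$ | $2/3$ | $2/3$ |

### A. Problem A

With common rewards, the players can all run the same deterministic policy and remain coordinated [1], [8]. It therefore suffices to remove the randomness from a policy.

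**Proposition 3:** For every policy $\pi$ there is a deterministic policy whose regret is at most $N R_T(\pi,\nu)$ on every instance.

### B. Problem B

Suppose that one player, the *leader*, can transmit bits to the others. It can then simulate $\pi$ and order samples in batches of doubling size.

> **Algorithm 1: `mRelay`$(\pi)$**
>
> 1. The leader starts $\pi$, with an empty queue for each joint arm.
> 2. If $\pi$ asks for $a$ and its queue is nonempty, the leader removes the oldest reward and hands it to $\pi$. This uses no round.
> 3. If the queue is empty, the leader transmits the name of $a$ in $\lceil\log_2N\rceil$ bits. Unused names are read as the first arm.
> 4. After the $j$-th request for $a$, the team plays $a$ for $2^{j-1}$ rounds. The leader appends its rewards to the queue and resumes $\pi$.

**Lemma 4:** At most $Q=N(1+\log_2T)\lceil\log_2N\rceil$ bits are transmitted in $T$ rounds. If transmission is error-free, then for each $h\le T$, Step 4 plays $a$ at most $2\mathbb E^\pi[n_a(h)]$ times in expectation during the first $h$ rounds.

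In Problem B, player 1 transmits one bit per round through its visible action. The team's regret on $\mathcal H$ is thus at most

$$2R_T(\pi,\nu)+2Q.\tag{2}$$

### C. Problem C: Finding a Signal

Now the players do not know who can be heard, or by which statistic. They try candidates from an agreed list.

**Definition 5:** A *probe* consists of an owner $i$, two equally long sequences $\sigma^0,\sigma^1$ of joint arms that differ only in coordinate $i$, a vector statistic $Z$, and a tolerance $\eta$. A *pass* plays one of the two sequences, after which each player computes $Z$ from its own rewards and coins. The probe is *valid* for $\nu$ if there are vectors $z^0,z^1$ such that each player has $\|Z-z^e\|\le\eta$ with probability at least $1-\delta$ in a pass of $\sigma^e$. Its *contrast* is $\|z^0-z^1\|$.

> **Algorithm 2: `mProbe`(list, $\pi$)**
>
> For each probe in the list:
>
> 1. Play $\sigma^0$ and then $\sigma^1$. Each player stores its statistics $Z^0,Z^1$.
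> 2. The owner *accepts* the probe if its own statistics satisfy $\|Z^0-Z^1\|>6\eta$. It transmits 1 if it accepts and 0 if it rejects.
> 3. On a 1, leave the loop and run `mRelay`$(\pi)$ to the end, with the owner as leader, transmitting through this probe.
>
> To transmit $e$, the owner plays its part of $\sigma^e$. The others play their parts, which do not depend on $e$, and read 1 exactly when $\|Z-Z^0\|>2\eta$.

The *ideal run* is the one in which each listener is handed the bit that was actually sent.

**Lemma 6:** If all probes are valid, then with probability at least $1-MT\delta$ the real and ideal runs coincide and every rejected probe has contrast at most $8\eta$.

We use two families of probes.

*a) Mean probes of scale $m$:* Pair each $a\ne(1,\dots,1)$ with the arm obtained by resetting its last coordinate different from 1 to 1. These pairs form a spanning tree of depth $M$. For each pair, the two sequences repeat the two arms $mL$ times, $Z$ is the median of $L$ averages, and $\eta=\eta_m$. These probes are valid on $\mathcal H$. If all have contrast at most $8\eta_m$, then

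$$\max_a\Delta_a\le16M\eta_m.\tag{3}$$

Let `mSafe` be Algorithm 2 with the mean probes of scales $1,2,4,\ldots\le T$ and the elimination policy of Appendix B.

**Lemma 7:** For $\nu\in\mathcal H$ and $h\le T$, the regret of `mSafe` in its first $h$ rounds is $O(L^3N^{1/q}h^{1/p})$. In every run, each player changes its action at most $S=3N(1+\log_2T)+2Q$ times.

*b) Policy probes of scale $m$:* A *table* has one row of $m$ rewards for each joint arm. To obtain its *output*, run $\pi$ for $m$ steps with fresh private coins, answering the pulls of $a$ from row $a$, and return the arm chosen at a uniformly random step.

For a map $g:\mathcal A\to\mathcal A$, the team *plays $g$* by playing $g(a)$ for $m$ rounds, for each $a$ in order. Each player writes its rewards from these rounds in row $a$. Let $F_m(g)$ be the law of the output. Then $F_m(\mathrm{id})_a=\mathbb E^\pi[n_a(m)]/m$. Write $F_m(b)$ when $g$ is constantly $b$.

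The maps

$$g_{b,i}(a)=(b_1,\dots,b_i,a_{i+1},\dots,a_M),\qquad 0\le i\le M,$$

lead from the identity to the constant $b$, one player at a time. For each $b$ and each $i\ge1$, define a probe with owner $i$ and tolerance $\eta=1/(32MN)$. Its two sequences play $g_{b,i-1}$ and $g_{b,i}$, respectively, $J=\lceil L/\eta^2\rceil$ times. Its statistic is the empirical law of the $J$ outputs.

By Hoeffding's inequality, these probes are valid for *every* instance, whatever its tails. If all have contrast at most $8\eta$, then

$$\|F_m(\mathrm{id})-F_m(b)\|\le\frac1{4N}\quad\text{for all }b.\tag{4}$$

### D. Problem C: Policies That Ignore Labels

Call $\pi$ *label-free* if, whenever all arms have the same distribution, its arm at each step is uniformly distributed.

**Theorem 8:** Let $\pi$ be label-free. Run Algorithm 2 with $\pi$ and its policy probes of scales $1,2,4,\ldots\le T$. There is an absolute constant $C$ such that, for arbitrary reward distributions and every $a$,

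$$\mathbb E^{\rm team}[n_a(T)]\le2\,\mathbb E^\pi[n_a(T)]+CN^6\log^2(NT)\,\min_b\mathbb E^\pi[n_b(T)].$$

No seed, moment bound or unique optimum is needed.

Any policy can be made label-free. Identify each $\mathcal A_i$ with a cyclic group, draw $c\in\mathcal A$ uniformly, and play $a+c$ whenever the policy asks for $a$. The new regret is the average of the old regret over the shifted instances.

Consequently, every regret guarantee that is invariant under relabelling carries over to Problem C up to a factor $\tilde O(1)$. This includes guarantees for unknown tails [6]. Likewise, a model that is closed under relabelling each player's actions has exponent $\alpha$ in Problem C. Examples are the unstructured model and the additive model.

### E. Problem C: Arbitrary Policies

A general policy may satisfy (4) and still prefer some arms, because the reward of any arm may reveal a common parameter. The players then have data but may have no signal. Algorithm 3 covers this case.

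Let $\pi$ have horizon $n\le T$. Let $\pi'$ follow $\pi$ for $n$ steps and then repeat the arm of a uniformly random one of those steps. Put $\rho_j=2^{1-j}(\sqrt L+MS)$.

> **Algorithm 3: `mAgree`$(\pi,n)$**
>
> 1. Run Algorithm 2 with relay policy $\pi'$. The list consists of the mean probes of scales $1,2,4,\ldots\le n$, followed by the policy probes of $\pi$ of scale $n$.
> 2. If all are rejected, cut the remaining time into blocks of $Nn$ rounds. Stage $j$ has $4^j$ blocks. In stage 0, play the first joint arm.
> 3. Before stage $j\ge1$, each player reads its rewards from each block of stage $j-1$ as a table. Let $\hat u$ be its empirical law of the outputs.
> 4. With a seed, stage $j$ is one *segment*, with a fresh common threshold $\tau$ uniform on $[\frac1{2N},\frac1N)$. Without a seed, it has $2^j$ equal segments, with thresholds $\tau=\frac{1+k2^{-j}}{2N}$ for $0\le k<2^j$.
> 5. In a segment, a player is *confident* if $|\hat u_a-\tau|>\rho_j$ for all $a$. It then plays its component of the first $a$ with $\hat u_a>\tau$. Otherwise it runs its part of a fresh copy of `mSafe`.

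The players need not agree on who is confident. To the others, a confident player looks like a participant in `mSafe` whose actions have no effect.

**Theorem 9:** For every $\pi$, every $n\le T$ and every $\nu\in\mathcal H$, Algorithm 3 has regret

$$\tilde O\Big(\frac Tn R_n(\pi,\nu)+\Psi\Big),\qquad \Psi=\begin{cases}T^{1/p}\sqrt{n/T}&\text{with a shared seed,}\\ (nT)^{1/(2p)}&\text{without one.}\end{cases}$$

The players' estimates agree to within about $\sqrt{n/T}$. With a seed, this is the probability of needing `mSafe`. Without one, it is the fraction of time spent in `mSafe`.

The next model shows that neither cost can be avoided. Let $M=2$, $\mathcal A_i=\{1,2\}$, $\alpha\in[0,1/p]$ and $\kappa=q(1-\alpha)\ge1$. Let $\mathcal E_\alpha$ consist of all $\nu\in\mathcal H$ such that, for some $\theta$,

$$\mu_{11}=\theta,\qquad\mu_{22}=\theta+\operatorname{sgn}(\theta)|\theta|^\kappa,\qquad\mu_{12},\mu_{21}\le\theta.$$

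A single agent only needs the sign of $\theta$, and its errors near $\theta=0$ are cheap. Two players who reach different conclusions land off the diagonal, where the loss can be much larger.

**Theorem 10:** On $\mathcal E_\alpha$, a deterministic single-agent policy has worst-case regret $O(T^\alpha)$. Every Problem C policy has worst-case regret $\Omega(T^{\beta_{\rm sh}(\alpha)})$ with a shared seed and $\Omega(T^{\beta_{\rm pr}(\alpha)})$ without one. The constants depend only on $p$ and $\alpha$. For $p=2$, the lower bounds already hold for unit-variance Gaussian rewards.

The model is fixed, but its hardest instance depends on $T$. There is therefore no conflict with the fixed-instance bound of [1].

## IV. Conclusion

Hiding the actions alone, or making the rewards independent alone, never changes the minimax exponent. Doing both can change it, and Theorem 2 gives the largest possible change for each moment order and each single-agent exponent. A change is possible only if the model distinguishes some actions in advance.

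Our bounds are sharp in the exponent of $T$ for a fixed action space. We have not optimized the logarithmic factors or the polynomial dependence on $N$, which is exponential in the number of players. It also remains open to compute the Problem C exponent of an arbitrary given model.

## References

[1] D. Feng, R. Parada, L. Jiang, S. Yi, and W. Chang. Heavy tailed reward distributions for multiplayer bandits. Manuscript.

[2] D. Feng, R. Parada, L. Jiang, S. Yi, and W. Chang. Robust multi-agent bandits with heavy-tailed rewards and information asymmetry. arXiv:2608.10529, 2026.

[3] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.

[4] S. Vakili, K. Liu, and Q. Zhao. Deterministic sequencing of exploration and exploitation for multi-armed bandit problems. *IEEE J. Sel. Topics Signal Process.*, 2013.

[5] S. Agrawal, S. Juneja, and W. M. Koolen. Regret minimization in heavy-tailed bandits. In *COLT*, 2021.

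[6] G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

[7] T. Lattimore and R. Munos. Bounded regret for finite-armed structured bandits. In *NIPS*, 2014.

[8] W. Chang, M. Jafarnia-Jahromi, and R. Jain. Online learning for cooperative multi-player multi-armed bandits. arXiv:2109.03818, 2021.

[9] W. Chang and Y. Lu. Optimal cooperative multiplayer learning bandits with noisy rewards and no communication. arXiv:2311.06210, 2023.

[10] L. Xu, J. Nguyen, and W. Chang. The price of decentralization in top-$K$ arm identification. arXiv:2608.22120, 2026.

[11] B. Howson, S. Filippi, and C. Pike-Burke. QuACK: A multipurpose queuing algorithm for cooperative $k$-armed bandits. arXiv:2410.23867, 2024.

[12] P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *ICML*, 2013.

[13] E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In *NeurIPS*, 2019.

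[14] W. Huang, R. Combes, and C. Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. In *COLT*, 2022.

[15] S. Bubeck and T. Budzinski. Coordination without communication: Optimal regret in two players multi-armed bandits. In *COLT*, 2020.

[16] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

[17] R. Parada, C. Zhao, and W. Chang. Coordinating the unknown Lipschitz constant in multiplayer bandits. arXiv:2608.10526, 2026.

[18] P. Feldman and S. Micali. An optimal probabilistic protocol for synchronous Byzantine agreement. *SIAM J. Comput.*, 1997.

[19] A. Liu and M. Sellke. The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. In *COLT*, 2022.

[20] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.

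## Appendix

### A. Proofs of Proposition 3 and Lemmas 4 and 6

*Proposition 3.* Draw an infinite stack of rewards for each arm in advance. Before round $t\le T$, the deterministic policy has seen $t-1$ rewards. If $\pi$ is run on these, then by step $t$ it asks for an unseen reward. Play the first arm at which this first happens with probability at least $1/N$ over the coins of $\pi$.

Fix the stacks, and suppose that this rule plays $a$ exactly $k\ge1$ times. Its last such play shows that $\pi$, on the same stacks, pulls $a$ at least $k$ times with probability at least $1/N$. Hence $k\le N\,\mathbb E^\pi[n_a(T)\mid\text{stacks}]$. Take expectations, multiply by $\Delta_a$, and sum. ∎

*Lemma 4.* The $j$-th request for $a$ follows $2^{j-1}-1$ plays of $a$, so $j\le1+\log_2T$. This bounds the number of bits.

With error-free transmission, the queues are filled from independent i.i.d. stacks and read in order. The simulation therefore has the law of $\pi$ on $\nu$. By the $j$-th request, $\pi$ has asked for $a$ exactly $2^{j-1}$ times, while the first $j$ batches contain $2^j-1$ plays. A batch begun by round $h$ answers one of the first $h$ steps of $\pi$. The claim follows. ∎

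*Lemma 6.* In the ideal run, the sequence played in a pass is determined when the pass begins. There are at most $T$ passes. With probability at least $1-MT\delta$, every statistic of every player is therefore within $\eta$ of its target. Call this the *good event*.

On it, rejected probes have contrast at most $8\eta$, and an accepted probe has contrast greater than $4\eta$. When 0 is sent, each listener has $\|Z-Z^0\|\le2\eta$. A 1 is sent only through an accepted probe, and then $\|Z-Z^0\|>2\eta$. So all bits are read correctly, and the two runs coincide by induction. ∎

The failure of the good event contributes at most $MT^2\delta\le1/N$ to any expected pull count, and at most 1 to the regret on $\mathcal H$.

### B. Proof of Lemma 7

For $h,W,m>0$,

$$\min\{h,Wm\}\,m^{-1/q}\le h^{1/p}(Wm)^{1/q}m^{-1/q}=W^{1/q}h^{1/p}.\tag{5}$$

The elimination policy works in epochs $m=1,2,4,\dots$. It pulls each surviving arm $mL$ times and computes the median of $L$ averages. It then discards the arms whose estimate is more than $2\eta_m$ below the largest.

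With probability at least $1-T\delta$, all estimates are accurate. An optimal arm then survives, and the arms played in epoch $m$ have gap at most $4\eta_{m/2}\le8\eta_m$. For $m=1$ this holds because all gaps are at most 2. Applying (5) with $W=NL$ to each of the $O(L)$ epochs bounds the regret in $h$ steps by

$$O(L^2N^{1/q}h^{1/p}).\tag{6}$$

Now consider `mSafe` on the good event, and let $m$ be the largest scale begun. By (3) at the previous scale, all gaps are at most $32M\eta_m$, which is also true if $m=1$. Passes occupy at most $Wm$ rounds, where $W=(6N+Q)L=O(NL^3)$. By (5), $q\ge2$ and $M\le L$, their cost in the first $h$ rounds is $O(L^3N^{1/q}h^{1/p})$. By Lemma 4, the batches cost at most twice (6).

Finally, a player's action is constant during each pass and each batch. Whatever bits it reads, it performs at most $3N(1+\log_2T)$ passes before the relay, and at most $Q$ passes and $Q$ batches during it. ∎

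### C. Proof of Theorem 8

Let $n_*=\min_b\mathbb E^\pi[n_b(T)]$. The first arm of $\pi$ is uniform, so $n_*\ge1/N$. The list cannot be exhausted, since a pass of its last scale is longer than $T$.

Since $\pi$ is label-free, $F_m(b)$ is the uniform distribution. Suppose that, on the good event, all probes of scale $m$ are rejected. Then (4) gives $\mathbb E^\pi[n_a(m)]\ge3m/(4N)$ for every $a$, so $m\le2Nn_*$. Every scale begun is therefore at most $4Nn_*$.

A pass of scale $m$ has $NmJ$ rounds, and each scale uses at most $3MN$ passes before the relay. On the good event, all passes together thus occupy at most

$$(6MN+Q)\,NJ\cdot4Nn_*=O(N^5\log^3N\cdot L^2n_*)=O(N^6L^2n_*)$$

rounds. By Lemma 4, the batches add at most $2\mathbb E^\pi[n_a(T)]$ expected plays of $a$. The failure event adds at most $1/N\le n_*$. ∎

### D. Proof of Theorem 9

Write $F=F_n$, $f=F(\mathrm{id})$ and $r=R_n(\pi,\nu)/n=\sum_af_a\Delta_a$. Since $1<p\le2$, both values of $\Psi$ are at least $n^{1/p}$. We replace line 1 of Algorithm 3 by its ideal run, which changes the regret by at most 1.

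*Step 1: Probes and relay.* On the good event, let $m\le n$ be the largest scale of mean probes begun. As in Appendix B, all gaps are at most $32M\eta_m$. The policy probes and stage 0 are reached only if $m>n/2$. Hence the passes of line 1 and stage 0 occupy $\tilde O(m)$ rounds and cost $\tilde O(m^{1/p})\le\tilde O(\Psi)$. The relay batches cost at most $2R_T(\pi',\nu)=2Tr$.

If (4) is false at scale $n$, the stages are entered only off the good event, and we are done. Assume from now on that (4) holds and that the stages are entered.

*Step 2: All players estimate the same vector.* Fix $j\ge1$. Let $b_k$ be the joint arm in the first round of block $k$ of stage $j-1$, and set

$$u=4^{1-j}\sum_kF(b_k).$$

This is a random probability vector that does not depend on the player. By (4), $\|u-f\|\le1/(4N)$.

Draw in advance an independent reward for each player, round and arm. Fix a player, and let $Y_k$ be the indicator vector of its output on block $k$. Let $\tilde Y_k$ be the indicator vector obtained, with the same coins, from the rewards it would have received had $b_k$ been held throughout the block.

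The arm $b_k$ is chosen before any reward of the block is seen. Thus $\tilde Y_k-F(b_k)$ is a martingale difference sequence. By the Azuma–Hoeffding inequality, its average has norm at most $2^{1-j}\sqrt L$, except with probability $2Ne^{-2L}\le\delta$.

Moreover, $Y_k=\tilde Y_k$ unless the joint arm changes inside block $k$. Stage $j-1$ has at most $2^{j-1}$ segments, each made of whole blocks. By Lemma 7, each segment contains at most $MS$ changes. So $Y_k\ne\tilde Y_k$ for at most a fraction $2^{1-j}MS$ of the blocks.

Except with probability $M\delta$, therefore,

$$\|\hat u-u\|\le\rho_j\quad\text{for every player.}\tag{7}$$

Failures of (7) cost $O(1)$ over all stages. Assume that (7) holds.

*Step 3: Confident players choose the same good arm.* Given $\tau$, let $c$ be the first arm with $u_c>\tau$. It exists because $\tau<1/N$. Since $f_c>\tau-\frac1{4N}\ge\frac1{4N}$, we have $\Delta_c\le4Nr$.

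By (7), a confident player has $\{a:\hat u_a>\tau\}=\{a:u_a>\tau\}$, so it plays its component of $c$.

Call a segment *critical* if $|u_a-\tau|\le2\rho_j$ for some $a$. In any other segment all players are confident, and the regret is at most $4Nr$ per round.

*Step 4: Critical segments.* Condition on the history at the start of a segment and on its threshold. This fixes $c$ and the set $I$ of confident players. Define $\nu'_a=\nu_{a'}$, where $a'$ agrees with $c$ on $I$ and with $a$ elsewhere. Then $\nu'\in\mathcal H$, and its best mean is at least $\mu_c$.

If all players ran `mSafe` on $\nu'$, the actions of those in $I$ would affect nobody's rewards. The actions of the other players, and the means collected, would thus have the same law as in the actual segment. By Lemma 7, a segment of length $h$ has expected regret at most

$$4Nrh+\tilde O(h^{1/p}).$$

This also covers a segment cut short by the horizon. The terms $4Nrh$ sum to at most $4NrT$ over all segments. It remains to sum $\tilde O(h^{1/p})$ over the critical ones.

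*Step 5: Summation.* Stage $j$ is reached only if $4^{j-1}Nn\le T$, which gives $4^j\le T/n$.

With a seed, $\tau$ is independent of the earlier stages. The segment is critical with probability at most $8N^2\rho_j=\tilde O(2^{-j})$. Since $1/p\ge1/2$, its expected additional cost is

$$\tilde O\big(2^{-j}(4^jn)^{1/p}\big)\le\tilde O\big(n^{1/p}(T/n)^{1/p-1/2}\big)=\tilde O(\Psi).$$

Without a seed, the thresholds have spacing $2^{-j}/(2N)$. At most $N(1+8N\rho_j2^j)=\tilde O(1)$ segments are critical. Each has length at most $2^jNn\le N\sqrt{nT}$, so together they cost $\tilde O(\Psi)$.

There are $O(\log T)$ stages, which completes the proof. ∎

### E. Proof of Theorem 10

*Step 1: The single agent.* Let $k_0=\lceil2/(p-1)\rceil$ and $\ell=2k_0-1$. Use epochs $m=1,2,4,\dots$, each consisting of $\ell$ blocks of $m$ rounds. Play $(1,1)$ in the first epoch. In each later epoch, play $(2,2)$ if the median block average of the previous epoch is positive, and $(1,1)$ otherwise.

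If $\theta=0$, there is no regret. Otherwise both diagonal means have the sign of $\theta$ and modulus at least $|\theta|$. By (1), a block average fails to have this sign with probability at most $2(m|\theta|^q)^{1-p}$. A wrong choice needs $k_0$ such failures, so it has probability $O(\min\{1,(m|\theta|^q)^{-2}\})$.

Summing over epochs gives $O(|\theta|^{-q})$ expected wrong rounds. The regret is at most

$$|\theta|^\kappa\min\{T,O(|\theta|^{-q})\}=O\big(|\theta|^\kappa\,T^\alpha|\theta|^{-q(1-\alpha)}\big)=O(T^\alpha).$$

*Step 2: Hard instances for the team.* Let $\beta$ be $\beta_{\rm sh}(\alpha)$ with a seed and $\beta_{\rm pr}(\alpha)$ without one. Set, respectively,

$$\zeta=\frac{3-2/p}{3-2\alpha}\qquad\text{or}\qquad\zeta=\frac{2p-1}{1+2p(1-\alpha)}.$$

Then $0<\zeta\le1$, and substitution gives

$$\beta=1-\zeta(1-\alpha)=\begin{cases}\frac1p-\frac{1-\zeta}2&\text{with a seed,}\\[2pt] \frac{1+\zeta}{2p}&\text{without one.}\end{cases}\tag{8}$$

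In particular $\beta\le1/p$.

Put $n=100T^\zeta$ and $G=\lceil T^{(1-\zeta)/2}\rceil$. Let $H=T$ with a seed and $H=\lfloor T/(8G)\rfloor$ without one, taking $T$ large enough that $H\ge1$. Define

$$\gamma_1=\frac1{100T},\qquad\gamma_2=\frac1{100H},\qquad\Delta=\Big(\frac{n^{-1/q}}8\Big)^\kappa,\qquad\lambda=\frac{\gamma_2^{1/q}}8.$$

Both $1-\alpha$ and $1-\beta$ are at least $1/q$, so

$$\Delta\le\tfrac18\,100^{\alpha-1}T^{\beta-1}\le\tfrac18\gamma_1^{1/q}\le\lambda.$$

For $0\le k\le G$, let $x_k=k/G-1/2$. Let $P_k$ put mass $(1\pm x_k)/(2n)$ on $\pm n^{1/p}/4$, and the remaining mass on 0. Its $L^p$ norm is $1/4$ and its mean is $\theta_k=x_kn^{-1/q}/4$. Thus $|\theta_k|\le1/8$ and $|\theta_k|^\kappa\le\Delta$, with equality in the latter for $k=0$ and $k=G$.

To *shift $P_k$ by $w$ at rate $\gamma$*, replace each draw, with probability $\gamma$, by $\theta_k+w/\gamma$. The new mean is $\theta_k+w$. If $|w|\le\gamma^{1/q}/8$, the new $L^p$ norm is at most $\frac14+\frac18+|w|\gamma^{-1/q}\le\frac12$. The centered $p$-th moment is then at most 1.

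Define $\nu^k\in\mathcal E_\alpha$ as follows:

- arm $(1,1)$ has law $P_k$;
- arm $(2,2)$ has $P_k$ shifted by $\operatorname{sgn}(\theta_k)|\theta_k|^\kappa$ at rate $\gamma_1$;
- the off-diagonal arms have $P_k$ shifted by $-\lambda$ at rate $\gamma_2$.

Let $\bar\nu^k$ be the reference instance in which all four arms have law $P_k$.

*Step 3: Few mistakes leave no trace.* Fix a team policy and the value of its seed, if any. Let $R_k$ be its conditional regret on $\nu^k$.

Define the *record* as the sequence of joint arms up to and including the $(H+1)$-th off-diagonal round, or up to $T$ if there is no such round. Couple the runs on $\nu^k$ and $\bar\nu^k$ by using the same coins and the same draws from $P_k$. Their records can differ only if a reward is replaced at $(2,2)$ or in one of the first $H$ off-diagonal rounds. Hence the laws of the two records have total variation distance at most

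$$2T\gamma_1+2H\gamma_2<1/8.\tag{9}$$

Let $U,V\in\{1,2\}^T$ be the action sequences of the two players, and let $d$ be Hamming distance. Then $D=d(U,V)$ counts the off-diagonal rounds. Let $s_k$ be the smallest integer such that $D\le s_k$ has probability at least $3/4$ under $\bar\nu^k$.

The event $D\ge\min\{s_k,H\}$ is determined by the record and has reference probability greater than $1/4$. Each off-diagonal round costs at least $\lambda$. By (9),

$$R_k\ge\tfrac18\lambda\min\{s_k,H\}.\tag{10}$$

*Step 4: The action sequence moves slowly with $k$.* Under $\bar\nu^k$, actions do not affect rewards. Given the seed, $U$ and $V$ are therefore independent. Averaging over $V$ yields a fixed sequence $v_k$ such that $d(U,v_k)\le s_k$ with reference probability at least $3/4$.

Bounding relative entropy by the $\chi^2$ divergence gives

$$T\,\mathrm{KL}(P_k\|P_{k+1})\le\frac{T}{nG^2(1-x_{k+1}^2)}\le\frac1{75}.$$

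By Pinsker's inequality, the laws of $U$ under $\bar\nu^k$ and $\bar\nu^{k+1}$ are within $1/10$ in total variation. The balls of radii $s_k$ and $s_{k+1}$ around $v_k$ and $v_{k+1}$ must therefore intersect, so

$$d(v_k,v_{k+1})\le s_k+s_{k+1}.\tag{11}$$

*Step 5: It must also move far.* Suppose that $s_0,s_G\le H$. The event $\{D\le s_0,\ d(U,v_0)\le s_0\}$ is determined by the record and has reference probability at least $1/2$. Under $\nu^0$, it has probability at least $3/8$.

Write $\mathbf 1,\mathbf 2$ for the constant sequences. On this event, player 1 uses action 2 at least $d(v_0,\mathbf 1)-s_0$ times, at a cost of at least $\Delta$ each. Thus $d(v_0,\mathbf 1)\le s_0+3R_0/\Delta$. In the same way, $d(v_G,\mathbf 2)\le s_G+3R_G/\Delta$. Together with (11), this gives

$$T=d(\mathbf 1,\mathbf 2)\le\frac{3(R_0+R_G)}\Delta+2\sum_{k=0}^Gs_k.\tag{12}$$

Let $R$ be the worst-case regret of the team on $\mathcal E_\alpha$.

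With a seed, $H=T$. So (12) always applies, and (10) gives $s_k\le8R_k/\lambda$. Substituting and averaging over the seed,

$$T\le\frac{6R}\Delta+\frac{16(G+1)R}\lambda.$$

Hence $R=\Omega(\min\{T\Delta,\ T\lambda/G\})$, which is $\Omega(T^\beta)$ by (8).

Without a seed, there are two cases. If some $s_k\ge H$, then (10) gives $R\ge\lambda H/8=\Omega(H^{1/p})$. Otherwise $2\sum_ks_k\le4GH\le T/2$, and (12) gives $R\ge T\Delta/12$. Both bounds are $\Omega(T^\beta)$ by (8).

*Step 6: Gaussian rewards.* For $p=2$, replace every reward law by the unit-variance Gaussian with the same mean. Then $T\,\mathrm{KL}(P_k\|P_{k+1})=T/(32nG^2)\le1/75$. By the chain rule, the relative entropy between the laws of the two records is at most $T\Delta^2+H\lambda^2\le1/3200$. Pinsker's inequality bounds their total variation distance by $1/8$, as in (9), and the rest of the proof is unchanged. ∎

### F. Proof of Theorem 2

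The bound (6) gives $\alpha\le1/p$. Part 1 follows from Proposition 3, from (2), and from the comparison in Section II-B.

For part 2, take $n=\lceil T^\zeta\rceil$, with $\zeta$ as in Appendix E. Choose $\pi$ with worst-case regret at most $R_n^*+1\le n^{\alpha+o(1)}$. By (8), both terms in Theorem 9 are at most $T^{\beta+o(1)}$.

For part 3, Theorem 10 shows that $\mathcal E_\alpha$ has single-agent exponent at most $\alpha$, and Problem C exponents at least $\beta_{\rm sh}(\alpha)$ and $\beta_{\rm pr}(\alpha)$. Both functions are strictly increasing. By part 2, all three inequalities are equalities. ∎
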